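# POLYNOMIAL MAPS FROM COMPACT ALGEBRAIC SETS TO SPHERES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial map from a real algebraic set $V$ to the unit sphere $\mathbb S^m$ is a representation of $1$ as a sum of $m+1$ squares of polynomials on $V$. For compact $V$ and $m\ge 2$, we prove a Stone–Weierstrass theorem: if these maps separate the points of $V$, then their uniform limits are exactly the continuous maps homotopic to one of them. The least $m\ge2$ for which they separate points is always a power of two. For $V=\mathbb S^n$ with $n\ge2$, it is the largest power of two not exceeding $n$. Thus the obstruction found by Wood in 1968 is the only obstruction to the existence of a nonconstant polynomial map between spheres. We also construct polynomial self-maps of every even Brouwer degree on spheres of even dimension $n\ge2$. Consequently, for $m\ge\max\{n,2\}$, every continuous map $\mathbb S^n\to\mathbb S^m$ is a uniform limit of polynomial maps $\mathbb S^n\to\mathbb S^m$.

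*2020 Mathematics Subject Classification.* Primary 14P25, 11E25; Secondary 13J30, 41A10, 55Q40.

*Key words and phrases.* Sum of squares, Positivstellensatz, polynomial map of spheres, Stone–Weierstrass theorem, Brouwer degree.

## 1. Introduction to the problem

In what follows, $V\subseteq\mathbb R^N$ is a nonempty compact real algebraic set and $\mathbb R[V]$ is its ring of polynomial functions. For $m\ge1$, we write $\mathbb S^m$ for the unit sphere of $\mathbb R^{m+1}$. A map on $V$ is *polynomial* if its coordinates lie in $\mathbb R[V]$. Denominators are not allowed, even if they have no real zeros. A polynomial map $V\to\mathbb S^m$ is therefore a solution of

$$p_0^2+\dots+p_m^2=1,\qquad p_0,\dots,p_m\in\mathbb R[V].\tag{1}$$

Nonconstant solutions are supplied by the following case of the Positivstellensatz of [Sch].

**Theorem 1** (Schmüdgen). *Every $f\in\mathbb R[V]$ with $f>0$ on $V$ is a sum of squares in $\mathbb R[V]$.*

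Our starting point is Schweighofer's account [Sw] of the role of such certificates in polynomial optimization. Two of his observations lead to (1).- All certificates of strict positivity can be derived by elementary means from a single one, namely a certificate for $c-\sum X_i^2$ [Sw, Theorem 1 and Section 2]. On $V$, an identity $c-|x|^2=|q(x)|^2$ says that $x\mapsto(x,q(x))/\sqrt c$ is an injective polynomial map to a sphere.
- The Positivstellensatz depends on cancellation among leading forms [Sw, discussion following (8)]. Equation (1) is the extreme case, in which everything cancels except the constant term.

We ask how many squares this cancellation requires, and how many solutions (1) has once there are enough squares. For $V=\mathbb S^n$, there is a classical lower bound [Woo].

**Theorem 2** (Wood). *If $m<2^k\le n$ for some integer $k$, then every polynomial map $\mathbb S^n\to\mathbb S^m$ is constant.*

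The reason is that the leading forms cannot cancel. By Pfister's theorem [Pfi], $-1$ is not a sum of fewer than $2^k$ squares in the function field of the quadric $X_0^2+\dots+X_n^2=0$.

In the other direction, the Hopf construction turns bilinear sums of squares identities into quadratic maps of spheres, and Yiu [Yiu] determined when nonconstant homogeneous quadratic maps exist. Composing such maps gives the converse of Theorem 2 for $n\le47$. To our knowledge, it has remained open whether there is a nonconstant polynomial map $\mathbb S^{48}\to\mathbb S^{47}$; see [CL], where the least possible target dimension enters an inverse spectral problem. We prove the converse for all $n$.

**Theorem 3.** *For $n\ge2$ and $m\ge1$, the following are equivalent:*

(i) *There is no power of two in the interval $(m,n]$, that is, $m\ge2^{\lfloor\log_2n\rfloor}$.*

(ii) *There is a nonconstant polynomial map $\mathbb S^n\to\mathbb S^m$.*

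(iii) *The polynomial maps $\mathbb S^n\to\mathbb S^m$ separate the points of $\mathbb S^n$.*

For general $V$, set

$$w(V):=\min\{m\ge2\mid\text{the polynomial maps }V\to\mathbb S^m\text{ separate the points of }V\}.$$

This number is finite by Theorem 1. The next theorem shows that it is the exact threshold for approximation.

**Theorem 4.** *The number $w(V)$ is a power of two. For $m\ge2$, the following are equivalent:*

(i) *$m\ge w(V)$.*

(ii) *A continuous map $V\to\mathbb S^m$ is a uniform limit of polynomial maps $V\to\mathbb S^m$ if and only if it is homotopic to such a map.*

(iii) *Every null-homotopic continuous map $V\to\mathbb S^m$ is a uniform limit of polynomial maps $V\to\mathbb S^m$.*

The value $m=1$ has to be excluded, since the polynomial self-maps of the circle are just the maps $z\mapsto cz^k$ with $|c|=1$ and $k\in\mathbb Z$.

The closest earlier result is due to Bochnak and Kucharz [BK]. They proved the analogue of (ii) for *regular* maps, that is, rational maps whose denominators have no zeros on $V$. In that setting there is no threshold, and regular maps near a constant map come from stereographic projection. This tool is not available for polynomial maps.

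Theorem 4 reduces approximation to the question, going back to Baum [Bau] and Wood, of which homotopy classes contain polynomial maps. For odd $n$, Wood [Woo] realized every Brouwer degree by a polynomial self-map of $\mathbb S^n$. For even $n$, the odd degrees can be realized; see Turiel [Tur]. Regular self-maps of all degrees are also known [BCR, Chapter 13]. As far as we know, no polynomial self-map of nonzero even degree was known on any sphere of even dimension, including $\mathbb S^2$.

**Theorem 5.** *For all $n\ge1$ and $k\in\mathbb Z$, there is a polynomial map $\mathbb S^n\to\mathbb S^n$ of Brouwer degree $k$.*

**Corollary 6.** *The polynomial maps $V\to\mathbb S^m$ are dense among the continuous ones in each of the following cases:*

(a) *$m\ge w(V)$ and $m>\dim V$.*

(b) *$V=\mathbb S^n$ and $m\ge\max\{n,2\}$.*

We do not determine in general which classes in $\pi_n(\mathbb S^m)$ are polynomial when $2^{\lfloor\log_2n\rfloor}\le m<n$.

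Section 2 constructs the nonconstant maps needed for Theorem 3. It combines Pfister's multiplication formulas, which have denominators, with an identity that produces the factors needed to cancel them. Section 3 passes from nonconstant maps to separation of points. Section 4 proves Theorem 4 by adapting the Lie algebra argument that Pressley and Segal use for polynomial loops [PS, Section 3.5]. It also describes the closure of the set of certificates in Theorem 1 when enough squares are allowed. In Section 5, we obtain Theorem 5 by removing the denominator from a regular map of degree two.

## 2. Existence: Pfister's formulas without denominators

**Notation 7.** We denote the standard basis of $\mathbb R^{n+1}$ by $e_0,\dots,e_n$. For a nonzero vector $v$, we write

$$\tau_v:=I-\frac{2vv^T}{|v|^2}$$

for the reflection in $v^\perp$. In this section,

$$A:=\mathbb R[\mathbb S^n]=\mathbb R[X_0,\dots,X_n]\big/\big(\textstyle\sum X_i^2-1\big),$$

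which is an integral domain. We call $\sigma\in A$ a *similarity factor of size $d$* if $B^TB=\sigma I_d$ for some $B\in A^{d\times d}$.

For such $\sigma$ and $B$, pointwise evaluation shows that $\sigma\ge0$ and $BB^T=\sigma I_d$. Also, $a^2\sigma$ is a similarity factor of size $d$ for each $a\in A$. Block diagonal matrices show that $\sigma$ is a similarity factor of every size divisible by $d$.

Over a field, Pfister's block matrix [Pfi] shows that a sum of two similarity factors of size $d$ is one of size $2d$. His construction inverts one of the two given matrices. Over $A$, it still gives the following.

**Lemma 8.** *Let $\sigma,\rho\in A$ be similarity factors of size $d$, and let $a,b\in A$. Then*

$$a^2\sigma+b^2\sigma^2\rho\qquad\text{and}\qquad a^2+\sigma$$

*are similarity factors of size $2d$.*

*Proof.* Choose $B,C$ with $B^TB=\sigma I$ and $C^TC=\rho I$, and put

$$D:=\begin{pmatrix}b\sigma C&-aB^T\\ aB&bBC^TB^T\end{pmatrix}.\tag{2}$$

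The upper left block of $D^TD$ is $(b^2\sigma^2\rho+a^2\sigma)I$. The lower right block is

$$a^2BB^T+b^2BC(B^TB)C^TB^T=(a^2\sigma+b^2\sigma^2\rho)I.$$

The upper right block is $-ab\sigma C^TB^T+ab(B^TB)C^TB^T=0$. This proves the first claim. For the second, use $\begin{pmatrix}aI&-B^T\\ B&aI\end{pmatrix}$. □

To merge two summands $\sigma$ and $\rho$ in a decomposition of $1$, we must therefore first make $\rho$ divisible by $\sigma^2$. One further square summand is enough to achieve this.

**Lemma 9.** *If $t,\sigma,\rho\in A$ satisfy $t^2+\sigma+\rho=1$, then*

$$(1-8t^2\sigma)^2+\big(4t(1-2\sigma)\big)^2\sigma+(8t\sigma)^2\rho=1.\tag{3}$$

*Proof.* After substituting $\rho=1-t^2-\sigma$, the three terms are

$$\begin{aligned}&1-16t^2\sigma+64t^4\sigma^2,\\ &16t^2\sigma-64t^2\sigma^2+64t^2\sigma^3,\\ &64t^2\sigma^2-64t^4\sigma^2-64t^2\sigma^3.\end{aligned}$$

Their sum is $1$. □

Geometrically, (3) says that $\tau_u\tau_{u'}e_0$ has length one, where $u=(t,\sqrt\sigma,\sqrt\rho)$ and $u'=(t,-\sqrt\sigma,\sqrt\rho)$. The two reflections agree where $\sigma=0$, and this causes the divisibility. The first term of (3) is again a single square, so the step can be repeated.

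**Theorem 10.** *Let $d\in\{1,2,4,8,\dots\}$, and let $m$ be a positive multiple of $2d$. Then there is a nonconstant polynomial map $\mathbb S^{m+d}\to\mathbb S^m$.*

*Proof.* Put $n:=m+d$, and write the points of $\mathbb S^n$ as $(x_0,x_1,\dots,x_d,y)$ with $y\in\mathbb R^m$. We consider identities

$$1=t^2+\sigma_1+\dots+\sigma_r+h^2|y|^2\tag{4}$$

in $A$ with the following properties:

- The elements $t,h,\sigma_1,\dots,\sigma_r$ are nonzero, and $\sigma_i(e_0)=0$ for all $i$.
- Each $\sigma_i$ is a similarity factor of some size $d_i\in\{1,2,4,\dots\}$, and $d_1+\dots+d_r=d$.

The equation of the sphere is such an identity, with $r=d$, $t=x_0$, $\sigma_i=x_i^2$ and $h=1$.

Suppose that $r\ge2$. The smallest of the $d_i$ occurs at least twice, because their sum is a larger power of two. So we may assume $d_1=d_2$. Apply Lemma 9 with $\sigma=\sigma_1$ and $\rho=\sigma_2+\dots+\sigma_r+h^2|y|^2$. We obtain

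$$1=t'^2+\sigma'+\sum_{i=3}^r(8t\sigma_1)^2\sigma_i+(8t\sigma_1h)^2|y|^2,$$

where

$$t':=1-8t^2\sigma_1,\qquad\sigma':=\big(4t(1-2\sigma_1)\big)^2\sigma_1+(8t)^2\sigma_1^2\sigma_2.$$

By Lemma 8, $\sigma'$ is a similarity factor of size $d_1+d_2$. It vanishes at $e_0$. It is nonzero, since both of its summands are nonnegative and the second is nonzero. We have $t'\ne0$ because $t'(e_0)=1$, and the remaining terms are nonzero because $A$ is a domain. Thus we have an identity of the same kind with $r-1$ in place of $r$.

Eventually we reach (4) with $r=1$ and $d_1=d$. Put $s:=h^2|y|^2$. By Lemma 8, $1-s=t^2+\sigma_1$ is a similarity factor of size $2d$, hence of size $m$. Choose $M\in A^{m\times m}$ with $M^TM=(1-s)I$. As in the Hopf construction, set

$$p:=(1-2s,\;2hMy)\in A^{m+1}.$$

Then $|p|^2=(1-2s)^2+4s(1-s)=1$. The map $p$ is not constant, because $s\ne0$ and $s(e_0)=0$. □

**Example 11.** For $\mathbb S^{48}$, a single step is enough. Write its points as

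$$(t,u,v,y)\in\mathbb R\times\mathbb R^8\times\mathbb R^8\times\mathbb R^{32}.$$

Let $B$ and $C$ be the matrices of left multiplication by the octonions $u$ and $v$. Form the $16\times16$ matrix $D$ of (2) with $\sigma=|u|^2$, $a=4t(1-2\sigma)$ and $b=8t$, and put

$$h:=8t\sigma,\qquad M:=\begin{pmatrix}(1-th)I&-D^T\\ D&(1-th)I\end{pmatrix}.$$

Then $(1-2h^2|y|^2,\;2hMy)$ is a nonconstant map $\mathbb S^{48}\to\mathbb S^{32}$ given by polynomials of degree at most $8$.

## 3. Separation of points

The maps just constructed are even, so they do not distinguish $x$ from $-x$. To correct this, we need a self-map of the sphere that is neither even nor odd.

**Lemma 12.** *Let $n\ge2$ and let $x,x'\in\mathbb S^n$ be distinct. Then there is a polynomial map $\Psi:\mathbb S^n\to\mathbb S^n$ with $\Psi(x')\ne\pm\Psi(x)$.*

*Proof.* If $x'\ne-x$, take the identity. Since we may precompose with rotations, it remains to treat one antipodal pair of our choice. For real $s$, put

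$$\alpha:=\frac{1+s}2,\qquad\beta:=\frac{2s+3+i\sqrt7}4.$$

Then $|\beta|^2=(s^2+3s+4)/4$, and hence

$$s\alpha^2+(1-s)|\beta|^2=1.\tag{5}$$

Suppose first that $n$ is even. Write the points of $\mathbb S^n$ as $(t,y)\in\mathbb R\times\mathbb C^{n/2}$, and set $s:=(1+t)/2$. Then $|y|^2=4s(1-s)$. By (5),

$$\Psi(t,y):=(2s\alpha^2-1,\;\alpha\beta y)$$

has squared length $(2s\alpha^2-1)^2+4s\alpha^2(1-s\alpha^2)=1$. For $|y|=1$, we have $\Psi(0,\pm y)=(-\tfrac7{16},\pm\alpha\beta y)$. These two points are neither equal nor antipodal.

Now suppose that $n\ge3$ is odd. Write the points as $(x_0,x_1,y)$ with $y\in\mathbb C^{(n-1)/2}$, and set

$$s:=x_0^2+x_1^2,\qquad u:=(\alpha x_0,\alpha x_1,\beta y),\qquad v:=e_1+x_0e_2+x_1e_3.$$

We have $|u|=1$ by (5). Moreover, $|v|^2=2\alpha>0$ and $v\perp e_0$. Therefore the unit vector

$$\Psi:=\tau_v\tau_ue_0=\tau_v(e_0-2\alpha x_0u)=e_0-2\alpha x_0u+2x_0\langle u,v\rangle v$$

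is polynomial. Where $y=0$, we have $\alpha=1$ and $\langle u,v\rangle=x_1$, so

$$\Psi=(1-2x_0^2,\;0,\;2x_0^2x_1,\;2x_0x_1^2,\;0,\dots,0).$$

The values at $\pm(\frac35,\frac45,0)$ are neither equal nor antipodal. □

**Lemma 13.** *Let $n\ge2$. If there is a nonconstant polynomial map $\mathbb S^n\to\mathbb S^m$, then the polynomial maps $\mathbb S^n\to\mathbb S^m$ separate points.*

*Proof.* Write $x\sim x'$ if all these maps agree at $x$ and $x'$. This equivalence relation is preserved by every polynomial self-map of $\mathbb S^n$.

Assume that two distinct points are equivalent. By Lemma 12, there is then an equivalent pair enclosing an angle $\theta\in(0,\pi)$. Applying orthogonal maps, we see that every pair enclosing this angle is equivalent.

The points at angle $\theta$ from $e_0$ are thus equivalent to each other. They form a sphere of dimension $n-1\ge1$ and radius $\sin\theta$, in which every distance up to $2\sin\theta$ occurs. Applying orthogonal maps again, we find that any two points at distance at most $2\sin\theta$ are equivalent. Since $\mathbb S^n$ is connected, all points are equivalent. This contradicts the hypothesis. □

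*Proof of Theorem 3.* The implication (iii) ⟹ (ii) is clear, and (ii) ⟹ (i) is Theorem 2.

For (i) ⟹ (iii), we may assume $m=2^{\lfloor\log_2n\rfloor}$ and use induction on $n$. If $n=m$, the identity separates points. Otherwise, let $d$ be the largest power of two dividing $n$. Then $n':=n-d$ is a positive multiple of $2d$, and $m\le n'<n$. By Theorem 10 and Lemma 13, the polynomial maps $\mathbb S^n\to\mathbb S^{n'}$ separate points. By induction, so do the polynomial maps $\mathbb S^{n'}\to\mathbb S^m$. Their compositions separate the points of $\mathbb S^n$. □

Theorem 3 has a consequence for the boundedness conditions of [Sw, Theorem 1], valid in any commutative $\mathbb R$-algebra $R$. Let $R_{(m)}$ be the subalgebra generated by all $p\in R$ for which $1-p^2$ is a sum of $m$ squares.

**Corollary 14.** *If $2^k\le n<2^{k+1}$, then $R_{(n)}=R_{(2^k)}$. In particular, the least $m\ge1$ with $\mathbb R[V]_{(m)}=\mathbb R[V]$ is a power of two.*

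*Proof.* We may assume $k\ge1$. First take $R=\mathbb R[\mathbb S^n]$. This ring is the direct sum of the spaces of spherical harmonics. These are irreducible and pairwise nonisomorphic under $O(n+1)$, and they are mutually orthogonal in $L^2(\mathbb S^n)$. The invariant subspace $R_{(2^k)}$ is the sum of some of them. By Theorem 3 and the Stone–Weierstrass theorem, it is dense among the continuous functions, so none is missing. Hence $R_{(2^k)}=R$.

In a general $R$, an identity $p^2+q_1^2+\dots+q_n^2=1$ defines a homomorphism $\mathbb R[\mathbb S^n]\to R$ sending $x_0$ to $p$. By the first part, its image lies in $R_{(2^k)}$.

Finally, the least $m$ in the last assertion exists by Theorem 1, applied to $1-(\varepsilon X_i)^2$ for small $\varepsilon>0$. □

This parallels Pfister's theorem that a finite level of a field is a power of two. That theorem itself fails for rings: every positive integer is the level of some commutative $\mathbb R$-algebra [DLP].

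## 4. Approximation

Polynomial maps to a sphere cannot be added or multiplied. Polynomial maps to the orthogonal group do form a group, and we approximate there.

**Theorem 15.** *Let $m\ge w(V)$, and let $\varphi_0,\varphi_1:V\to\mathbb S^m$ be homotopic continuous maps. For every $\varepsilon>0$, there is a polynomial map $U:V\to O(m+1)$ with $|U\varphi_0-\varphi_1|<\varepsilon$ on $V$.*

*Proof.* We work in the Banach algebra of continuous $(m+1)\times(m+1)$ matrix functions on $V$. Let $\mathcal G$ be the closure of the group of polynomial maps $V\to O(m+1)$. It is again a group. Put

$$\mathcal L:=\{X\mid X^T=-X\text{ and }\exp(tX)\in\mathcal G\text{ for all }t\in\mathbb R\}.$$

This set is closed and invariant under conjugation by $\mathcal G$, and it contains the constant skew-symmetric matrices. It is a real Lie algebra, by the formulas

$$e^{X+Y}=\lim_{k\to\infty}\big(e^{X/k}e^{Y/k}\big)^k,\qquad e^{[X,Y]}=\lim_{k\to\infty}\big(e^{X/k}e^{Y/k}e^{-X/k}e^{-Y/k}\big)^{k^2},$$

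which hold in every Banach algebra. We claim that $\mathcal L$ contains every continuous skew-symmetric matrix function.

Write $E_{ij}:=e_ie_j^T-e_je_i^T$, and let $\mathcal B$ be the set of continuous $b:V\to\mathbb R$ with $bE_{01}\in\mathcal L$. It is a closed linear space containing the constants. Conjugation by permutation matrices shows that any $E_{ij}$ with $i\ne j$ defines the same set. Since $m\ge2$, the relation

$$[aE_{01},bE_{12}]=abE_{02}$$

shows that $\mathcal B$ is an algebra.

Every entry of every $X\in\mathcal L$ lies in $\mathcal B$. Indeed, the operator $X\mapsto\frac12(X-\tau_{e_i}X\tau_{e_i})$ preserves $\mathcal L$ and deletes all entries outside row and column $i$. Applying it for $i$ and then for $j\ne i$ leaves $X_{ij}E_{ij}$.

Next, we show that $\mathcal B$ separates points. Let $x\ne x'$ in $V$. By the definition of $w(V)$ and Lemma 12, there is a polynomial map $p:V\to\mathbb S^m$ such that $u:=p(x)$ and $u':=p(x')$ satisfy $u'\ne\pm u$. Choose a unit vector $v$ orthogonal to both. Since $\tau_p=I-2pp^T$ is polynomial,

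$$X:=\tau_p\,(uv^T-vu^T)\,\tau_p$$

belongs to $\mathcal L$. We have $X(x)v=-u$, whereas $X(x')v=\tau_{u'}u\ne-u$. So some entry of $X$ separates $x$ from $x'$. By the Stone–Weierstrass theorem, $\mathcal B$ contains all continuous functions, and the claim follows.

Taking logarithms, we conclude that $\mathcal G$ contains every continuous map $V\to O(m+1)$ that is uniformly close enough to $I$. If continuous maps $\psi,\psi':V\to\mathbb S^m$ are uniformly close enough, then $\tau_{\psi+\psi'}\tau_\psi$ is such a map, and it carries $\psi$ to $\psi'$. Subdividing a homotopy from $\varphi_0$ to $\varphi_1$ gives $U_0\in\mathcal G$ with $U_0\varphi_0=\varphi_1$. Now choose a polynomial map $U:V\to O(m+1)$ close to $U_0$. □

*Proof of Theorem 4.* Put $n:=w(V)$ and $n':=2^{\lfloor\log_2n\rfloor}\ge2$. By Theorem 3, the compositions of polynomial maps $V\to\mathbb S^n\to\mathbb S^{n'}$ separate points. Hence $n=n'$ by minimality.

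(i) ⟹ (ii). Two maps to $\mathbb S^m$ at distance less than $2$ are homotopic, which gives "only if". For "if", apply Theorem 15 with $\varphi_0$ polynomial. Then $U\varphi_0$ is a polynomial map to $\mathbb S^m$.

(ii) ⟹ (iii). Constant maps are polynomial.

(iii) ⟹ (i). Any two distinct points of $V$ are separated by a continuous map into an arc of $\mathbb S^m$. This map is null-homotopic, and a close polynomial approximation still separates the two points. □

We now return to certificates of positivity. When enough squares are allowed, the polynomials in a certificate can be prescribed up to an arbitrarily small error, while the certificate remains an exact identity.

**Corollary 16.** *Suppose that $f\in\mathbb R[V]$ is positive on $V$ and is a sum of $m+1$ squares in $\mathbb R[V]$, where $m\ge w(V)$ and $m>\dim V$. Then every continuous $\varphi:V\to\mathbb R^{m+1}$ with $|\varphi|^2=f$ is a uniform limit of polynomial maps $p:V\to\mathbb R^{m+1}$ with $|p|^2=f$.*

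By Theorem 1, the hypotheses hold for every positive $f$ and all sufficiently large $m$.

*Proof.* Write $f=|q|^2$ with $q\in\mathbb R[V]^{m+1}$. The set $V$ has a triangulation of dimension less than $m$ [BCR, Section 9.2]. Hence any two continuous maps $V\to\mathbb S^m$ are homotopic. Apply Theorem 15 to $q/\sqrt f$ and $\varphi/\sqrt f$, and take $p:=Uq$. □

**Example 17.** Composing with projections and restricting to slices shows that

$$w(V\times V')=\max\{w(V),w(V')\}.$$

Thus $w=2$ for every torus $(\mathbb S^1)^n$. For $n\ge2$, Loday [Lod] proved that all polynomial maps $(\mathbb S^1)^n\to\mathbb S^n$ are null-homotopic. By Theorem 4, their closure consists exactly of the null-homotopic maps. In particular, the condition $m>\dim V$ in Corollary 6(a) cannot be weakened to $m\ge\dim V$.

## 5. Maps of prescribed degree

In this section, the degree of a map between spheres means its Brouwer degree. We begin with Wood's maps. For $k\ge1$ and $y=(y_1,y')\in\mathbb R\times\mathbb R^{n-1}$, put

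$$W_k(y):=\Big(\operatorname{Re}(y_1+i|y'|)^k,\;\frac{\operatorname{Im}(y_1+i|y'|)^k}{|y'|}\,y'\Big).$$

Only even powers of $|y'|$ occur, so $W_k$ is polynomial. It satisfies $|W_k(y)|=|y|^k$. If $n$ is even, its restriction to $\mathbb S^{n-1}$ has degree $k$ [Woo]. Together with constants and reflections, this proves Theorem 5 for spheres of odd dimension.

Until the end of the proof of Theorem 5, let $n\ge2$ be even. We write the points of $\mathbb S^n$ as $(t,y)$ with $y\in\mathbb R^n=\mathbb C^{n/2}$, so that $|y|^2=1-t^2$.

**Lemma 18.** *Let $a:[-1,1]\to\mathbb R$ and $\lambda:[-1,1]\to\mathbb C\setminus\{0\}$ be continuous, with $a(\pm1)=\pm1$. If*

$$(t,y)\mapsto\big(a(t),\lambda(t)W_k(y)\big)$$

*maps $\mathbb S^n$ to itself, then it has degree $k$.*

*Proof.* Deform $a(t)$ linearly to $t$, and deform $\lambda$ to $1$ through functions without zeros. During this deformation, the second component is nonzero where $y\ne0$, and the first is $\pm1$ where $y=0$. So we may normalize throughout. The final map is homotopic to the suspension of $W_k|_{\mathbb S^{n-1}}$. □

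The following case is known [Tur]. We include a short proof.

**Lemma 19.** *For odd $k\ge1$, there is a polynomial self-map of $\mathbb S^n$ of degree $k$.*

*Proof.* Put $a(t):=c\int_0^t(1-s^2)^{k-1}\,ds$, with $c>0$ chosen so that $a(1)=1$. This polynomial is odd and strictly increasing on $\mathbb R$. Hence $1-a^2$ has the sign of $1-t^2$, and it vanishes to order exactly $k$ at $\pm1$. The polynomial $(1-a^2)/(1-t^2)^k$ is therefore positive on $\mathbb R$, so it equals $|\lambda(t)|^2$ for some $\lambda\in\mathbb C[t]$. Apply Lemma 18. □

For $k=2$, this method cannot work: in $a^2+(1-t^2)^2|\lambda|^2$, the leading terms do not cancel. We start instead from the regular map

$$\varphi(t,y):=\frac{\big(2t,\;W_2(y)\big)}{q},\qquad q:=1+t^2.\tag{6}$$

It takes values in $\mathbb S^n$ and has degree $2$ by Lemma 18. We will multiply it by an orthogonal matrix function that removes the denominator. The device, conjugating a matrix that is congruent to the identity, is familiar from strong approximation arguments.

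Put $\hat y:=(0,y)\in\mathbb R^{n+1}$. For $t\ne\pm1$, let

$$T:=\tau_{\hat y}=I-\frac{2\hat y\hat y^T}{1-t^2}.$$

**Lemma 20.** *There are a polynomial map $G:\mathbb S^n\to O(n+1)$ and a matrix $E$ over $\mathbb R[\mathbb S^n]$ such that*

$$G=T+\frac{q^2}{1-t^2}\,E\qquad\text{for }t\ne\pm1.$$

*Proof.* Note that $1-t^2=2-q$. Let

$$b:=\frac1{\sqrt2}\Big(1+\frac q4+\frac{3q^2}{32}+\frac{5q^3}{128}\Big)$$

be the third Taylor polynomial of $(2-q)^{-1/2}$ at $q=0$. Then

$$1-(1-t^2)b^2=q^4h\tag{7}$$

for an even polynomial $h\in\mathbb R[t]$. All coefficients of the Taylor series are positive, so $0<b\le(2-q)^{-1/2}$ for $0\le q<2$. Hence $h\ge0$ on $[-1,1]$. By the Markov–Lukács theorem [Sze, Theorem 1.21.1], there are $a,c\in\mathbb R[t]$ with

$$h=a^2+(1-t^2)c^2.$$

The polynomial vector

$$v:=\big(q^2a,\;(b+iq^2c)\,y\big)$$

has squared length $q^4h+(1-t^2)b^2=1$. Regard it as a real vector, and set $G:=I-2vv^T$. Modulo $q^2$, we have $v\equiv b\hat y$. Therefore, by (7),

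$$(1-t^2)(G-T)\equiv2\big(1-(1-t^2)b^2\big)\hat y\hat y^T\equiv0\pmod{q^2}.\qquad\square$$

**Theorem 21.** *For even $n\ge2$, there is a polynomial self-map of $\mathbb S^n$ of degree $2$.*

*Proof.* Let $Q:\mathbb S^n\to SO(n+1)$ act on the span of $e_0,e_1$ by

$$\frac1q\begin{pmatrix}2t&1-t^2\\-(1-t^2)&2t\end{pmatrix},$$

and as the identity on its orthogonal complement. Both $qQ$ and $qQ^{-1}=qQ^T$ are polynomial. For $t\ne\pm1$, we have $Te_0=e_0$ and

$$-(1-t^2)Te_1=2y_1\hat y-|y|^2e_1=(0,W_2(y)).$$

So the map (6) can be written as $\varphi=TQe_0$.

Take $G$ and $E$ from Lemma 20, and define the continuous map

$$\Phi:=Q^{-1}G\varphi:\mathbb S^n\to\mathbb S^n.$$

By its definition, $q^2\Phi$ is polynomial. On the other hand, $T^2=I$ gives

$$\Phi=Q^{-1}GTQe_0=e_0+\frac{(qQ^{-1})\,E\,T\,(qQ)\,e_0}{1-t^2}\qquad\text{for }t\ne\pm1.$$

Since $(1-t^2)T$ is polynomial, so is $(1-t^2)^2\Phi$. The polynomials $q^2$ and $(1-t^2)^2$ generate the unit ideal of $\mathbb R[t]$. Hence $\Phi$ itself is polynomial.

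At each point, the orthogonal matrix $Q^{-1}G$ maps $\varphi^\perp$ onto $\Phi^\perp$. The pullbacks of the tangent bundle of $\mathbb S^n$ under $\varphi$ and $\Phi$ are thus isomorphic. As $n$ is even, their Euler numbers are $2\deg\varphi=4$ and $2\deg\Phi$. It follows that $\deg\Phi=\pm2$. If necessary, compose with a constant reflection. □

*Proof of Theorem 5.* Spheres of odd dimension were treated above, and constant maps have degree $0$. Every nonzero integer has the form $\pm2^jk$ with $k\ge1$ odd. Since degrees multiply under composition, Lemma 19 and Theorem 21 give the result for even $n$. □

*Proof of Corollary 6.* Part (a) is Corollary 16 with $f=1$. In (b), we have $m\ge w(\mathbb S^n)$, because $\mathbb S^n$ embeds linearly in $\mathbb S^m$. For $m>n$, apply (a). For $m=n$, a self-map is determined up to homotopy by its degree, so Theorems 4 and 5 apply. □

We finish with a map of degree two that can be checked by hand, and with an application to targets of smaller dimension.

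**Example 22.** For $(z_1,z_2)\in\mathbb S^3\subseteq\mathbb C^2$, put

$$s:=|z_1|^2,\qquad\eta:=s(1-s),\qquad\lambda:=\frac{3-2\eta}{\sqrt2},\qquad\mu:=\frac{2s-1+i\sqrt7}{\sqrt8},$$

and define

$$a:=\mu sz_2^2+\lambda z_1z_2-\bar\mu(1-s)z_1^2,\qquad b:=\mu(1-s)z_2^2+\bar\mu sz_1^2.$$

In $|a|^2+|b|^2$, the mixed terms cancel in pairs. Since $|\mu|^2=1-\eta/2$, what remains is

$$\Big(1-\frac\eta2\Big)(1-2\eta)^2+\frac\eta2(3-2\eta)^2=1.$$

Multiplying $(z_1,z_2)$ by a complex number $\zeta$ of modulus one multiplies $(a,b)$ by $\zeta^2$. Hence $(a,b)$ induces a self-map of $\mathbb{CP}^1=\mathbb S^2$ under which the Hopf line bundle pulls back to its square. This map has degree $2$. Its coordinates $(|a|^2-|b|^2,\,2a\bar b)$ are polynomials in $|z_1|^2$, $z_1\bar z_2$ and $\bar z_1z_2$, so it is polynomial on $\mathbb S^2$.

**Example 23.** For $m\ge6$, the group $\pi_{m+4}(\mathbb S^m)$ is trivial [Tod]. Theorems 3 and 4 therefore give a dichotomy. If one of $m+1,\dots,m+4$ is a power of two, then all polynomial maps $\mathbb S^{m+4}\to\mathbb S^m$ are constant. Otherwise, they are dense among all continuous maps.
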